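# Fixed-Radius Gaussian Smoothing Makes Low-Temperature Sampling Polynomial for Smooth Losses That Are Strongly Convex at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order Langevin methods explore the Gibbs measure $\pi_\beta\propto e^{-\beta u_\eta}$, where $u_\eta$ is the Gaussian smoothing of a loss $u$ at radius $\eta$. Their general non-convex guarantees are exponential in the inverse temperature $\beta$ or in the dimension $d$. We show that smoothing at a fixed radius allows a different algorithm to avoid both exponentials. Let $u$ have a Lipschitz gradient and satisfy $\langle\nabla u(\theta)-\nabla u(\theta'),\theta-\theta'\rangle\ge a\|\theta-\theta'\|^2-b$. Put $\kappa=\max\{1,b/(a\eta^2)\}$, and suppose $\bar\beta=\beta a\eta^2\ge2$. Given unbiased loss values whose root mean square grows at most quadratically, we sample $\pi_\beta$ to total variation error $\epsilon$ in time $2^{O(\kappa^4)}\bar\beta^{O(\kappa)}$, times a polynomial of absolute degree in $d$, $1/\epsilon$ and the scale parameters. For fixed $\kappa$, we also approximate the global minimum of $u_\eta$ in polynomial time. Query lower bounds show that exponential dependence on $\kappa$ is necessary and that one-point dissipativity does not suffice. They also show that both tasks are exponentially hard for $u$ itself and for the Hessian-trace surrogate $u+\frac{\eta^2}{2}\operatorname{tr}\nabla^2u$.

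## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values at randomly perturbed parameters (Nesterov & Spokoiny, 2017; Malladi et al., 2023). The objective they follow is therefore the Gaussian smoothing

$$u_\eta(\theta)=\mathbb E[u(\theta+\eta Z)],\qquad Z\sim\mathcal N(0,I_d).\tag{1}$$

A global minimizer of $u_\eta$ is a flat minimum in an operational sense: it has the smallest loss after perturbation.

Zeroth-Order Langevin Dynamics (ZOLD; Anonymous, 2026) injects noise into a ZO update in order to find flat minima of non-convex losses globally. Its analysis sends $\eta$ to zero as $\beta$ grows and compares $u_\eta$ with the surrogate $v=u+\frac{\eta^2}{2}\operatorname{tr}\nabla^2u$. The iteration bound contains the inverse contraction rate of a Langevin diffusion, which can be exponential in $d$. Under strong convexity at distances beyond $R$, Bruno & Lim (2026) obtain a bound polynomial in $d$, with a factor $e^{\beta R^2}$. Concentration near the global minima generally requires $\beta\gtrsim d$, so optimization remains exponential in $d$.

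The same exponentials occur without smoothing. This leaves a basic question open: *are global flat minima computationally easier to find than global minima?* For smooth losses that are strongly convex at infinity, we show that they are exponentially easier, provided that flatness is measured by $u_\eta$ at a fixed radius.

**Table 1:** Guarantees for non-convex sampling, with polynomial factors omitted. The rows have different targets. Here $\bar\beta=\beta a\eta^2\ge2$ and $\kappa=b/(a\eta^2)\ge1$. For a $G$-Lipschitz loss plus weight decay $a\|\theta\|^2$, one has $b=G^2/a$.

| Work | Loss class | Potential | Cost |
|---|---|---|---|
| Anonymous (2026) | smooth, one-point dissipative | $v$, shrinking $\eta$ | poly(1/contraction rate) |
| Bruno & Lim (2026) | smooth, strongly convex at infinity | $v$, shrinking $\eta$ | $e^{\beta R^2}$ |
| Vence-Nogueira (2026) | Lipschitz plus weight decay | $u$ | $e^{\kappa\bar\beta/16}$, optimal among dimension-free bounds |
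| Theorem 4.4 | smooth, strongly convex at infinity | $u_\eta$ | $e^{O(\kappa^4+\kappa\log\bar\beta)}$ |
| Theorem 4.4 | smooth, Lipschitz plus weight decay | $u_\eta$ | $e^{O(\kappa\log\bar\beta)}$ |

Our contributions are as follows. The upper bounds assume a Lipschitz gradient, the two-point dissipativity condition in the abstract, and a second-moment bound on the loss values.

- **Sampling.** For fixed $\kappa$ and every $\bar\beta\ge2$, we sample the smoothed Gibbs measure in time polynomial in $d$, $\bar\beta$ and $1/\epsilon$ (Theorem 4.4). We assume no functional inequality, no non-degeneracy of the minima and no bound on the rank or trace of the Hessian.
- **Global flat minima.** For fixed $\kappa$, we minimize $u_\eta$ to accuracy $\epsilon$ in time polynomial in $d$ and $1/\epsilon$ (Theorem 4.5). The exponent of $d$ is absolute.
- **Limits.** Any algorithm needs $e^{\Omega(\kappa)}$ queries in the worst case. It needs $e^{\Omega(d)}$ queries at low temperature if $u_\eta$ is replaced by $u$ or $v$, or if dissipativity is assumed only about the origin (Theorem 4.6).

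## 2 Preliminaries

**Notation.** We write $P_sf(x)=\mathbb E[f(x+\sqrt sZ)]$, also for vector-valued and matrix-valued $f$. Thus $u_\eta=P_{\eta^2}u$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $S_+$ is the positive part of a symmetric matrix $S$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Oracle model and smoothed Gibbs measure

An evaluation at $\theta$ returns $U(\theta,X)$ for a fresh data sample $X$, and $u(\theta)=\mathbb E[U(\theta,X)]$. The target is

$$\pi_\beta(\mathrm d\theta)\propto e^{-\beta u_\eta(\theta)}\,\mathrm d\theta .$$

The *cost* of an algorithm counts evaluations, real arithmetic operations including $\exp$, $\log$ and square roots, and scalar Gaussian or uniform draws. A symmetric eigendecomposition counts as $d^3$ operations.

The substitution $u\mapsto u(\eta\,\cdot)/(a\eta^2)$ makes $a=\eta=1$ and $\beta=\bar\beta$. We use these *normalized units* in Sections 2.2, 3, 4.3 and 4.4 and in all proofs, and we write $F=P_1u$.

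### 2.2 Stochastic localization

For $\alpha\ge0$ and $c\in\mathbb R^d$, define

$$V_{\alpha,c}(x)=F(x)+\frac1\beta\Big(\frac\alpha2\|x\|^2-\langle c,x\rangle\Big),\qquad \mathcal Z(\alpha,c)=\int e^{-\beta V_{\alpha,c}(x)}\,\mathrm dx .$$

Let $\pi_{\alpha,c}\propto e^{-\beta V_{\alpha,c}}$, and let $m(\alpha,c)=\nabla_c\log\mathcal Z(\alpha,c)$ be its mean.

Let $\Theta\sim\pi_\beta$, let $W$ be an independent Brownian motion, and put

$$c_\alpha=\alpha\Theta+W_\alpha.\tag{2}$$

By Bayes' rule, the path up to time $\alpha$ has density $\mathcal Z(\alpha,c_\alpha)/\mathcal Z(0,0)$ with respect to Brownian motion. Given that path, $\Theta$ has law $\pi_{\alpha,c_\alpha}$. This is stochastic localization (Eldan, 2013). It becomes a sampler when the posterior mean $m$ can be estimated (El Alaoui et al., 2022).

## 3 The Guided Localization Framework

The posteriors $\pi_{\alpha,c}$ can be multimodal, so Langevin dynamics need not find their means in polynomial time. We show that a rough estimate is available and that it suffices.

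### 3.1 Guided Langevin denoising

Define the *curvature deficit*

$$N(x)=\big(I-\nabla^2P_{1/2}u(x)\big)_+ .\tag{3}$$

A reflection argument gives $\operatorname{tr}N(x)\le\kappa/2$ everywhere (Lemma B.1). Few directions are non-convex at any one point, although these directions may change with the point.

Put $t=1/\alpha$. The observation $c_\alpha/\alpha$ equals $\Theta$ plus Gaussian noise of variance $t$ per coordinate. Draw $\xi\sim\mathcal N(0,I_d)$ and form two *guides*

$$y_\pm=c/\alpha\pm\sqrt t\,\xi .$$

When $c=c_\alpha$, their errors are independent. For $t\le1/16$, define

$$\widehat M(z)=\int_0^1P_{1/2-2t(1-\tau)^2}N\big(\tau z+(1-\tau)y_+\big)\,\mathrm d\tau,\qquad g(z)=\nabla V_{\alpha,c}(z)+2\widehat M(z)(z-y_-).\tag{4}$$

The matrix $\widehat M(z)$ estimates the deficit along the segment from $z$ to the unknown $\Theta$. Its smoothing variance is reduced by exactly the variance already present in the guide. The second term of $g$ pulls $z$ toward $y_-$ in the deficient directions only.

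The denoiser averages independent runs of

$$Y_{k+1}=Y_k-h\,\widehat g(Y_k)+\sqrt{2h/\beta}\,\xi_{k+1},\qquad Y_0=0,\tag{5}$$

where $\widehat g$ is a ZO estimate of $g$. The guides have squared error of order $d/\alpha$. For $\alpha\ge C\kappa^3$, the average estimates $m(\alpha,c_\alpha)$ with squared error $O(\kappa/\alpha)$.

### 3.2 From rough denoising to accurate sampling

Once $\alpha\ge\beta\kappa$, the posterior is strongly log-concave and its mean is easy to estimate. The denoising errors therefore integrate to

$$K=O(\kappa^4+\kappa\log\beta).$$

This integral bounds the relative entropy between the true localization path and the path driven by our denoiser. Importance sampling with $e^{O(K)}$ paths then estimates the normalizing constant within a factor of $10$.

The assumptions are preserved by the quadratic and linear terms in $V_{\alpha,c}$, so the same procedure estimates every $\mathcal Z(\alpha,c)$. A branching random walk driven by these estimates gives an accurate sample.

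## 4 Theoretical Analysis

### 4.1 Assumptions

The algorithms are given the constants below.

**Assumption 4.1 (Oracle).** Evaluations use independent data, and $\mathbb E[U(\theta,X)^2]^{1/2}\le B(\eta^2+\|\theta\|^2)$ for all $\theta$.

**Assumption 4.2 (Regularity).** The gradient $\nabla u$ is $L$-Lipschitz. We take $B\ge L$.

**Assumption 4.3 (Two-point dissipativity).** There are $a>0$ and $b\ge0$ such that, for all $\theta,\theta'$,

$$\langle\nabla u(\theta)-\nabla u(\theta'),\theta-\theta'\rangle\ge a\|\theta-\theta'\|^2-b .$$

For smooth losses, this is equivalent to strong convexity at infinity. If the inequality holds with $b=0$ at distances at least $R$, it holds everywhere with $b=(a+L)R^2$. Conversely, Assumption 4.3 gives strong convexity $a/2$ at distances at least $\sqrt{2b/a}$.

The *weight-decay case* is $u=u_0+a\|\theta\|^2$ with $u_0$ being $G$-Lipschitz. It satisfies Assumption 4.3 with $b=G^2/a$.

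Recall that $\kappa=\max\{1,b/(a\eta^2)\}$ and $\bar\beta=\beta a\eta^2$. The smoothed loss can be highly multimodal. For example, take $a=\eta=1$ and $u=\|\theta\|^2+10\sum_{i\le k}\cos\theta_i$. Then $\kappa=100k$, and $u_\eta$ has at least $2^k$ isolated global minima.

### 4.2 Non-asymptotic complexity bounds

**Theorem 4.4 (Sampling).** *Let Assumptions 4.1–4.3 hold, let $\bar\beta\ge2$, and let $\epsilon\in(0,1/2]$. There is an algorithm whose output is within total variation distance $\epsilon$ of $\pi_\beta$ and whose cost is at most*

$$2^{C\kappa^4}\;\bar\beta^{\,C\kappa}\,\Big(\frac{dB}{a\epsilon}\Big)^{C}.$$

*In the weight-decay case, the factor $2^{C\kappa^4}$ can be omitted.*

**Theorem 4.5 (Global flat minima).** *Let Assumptions 4.1–4.3 hold, and let $\epsilon\in(0,1/2]$. There is an algorithm that, with probability at least $0.9$, returns $\widehat\theta$ with*

$$u_\eta(\widehat\theta)\le\min u_\eta+\epsilon L\eta^2,$$

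*at cost at most $2^{C\kappa^4}\epsilon^{-C\kappa}(dB/a)^C$. In the weight-decay case, $2^{C\kappa^4}$ can be replaced by $\kappa^{C\kappa}$.*

To our knowledge, these are the first polynomial bounds for either task over this class at fixed $\kappa$. The proofs are in Appendices B–D.

Both theorems also apply to a measurable loss with values in $[0,1]$, such as classification error, plus weight decay. Smoothing that loss at radius $\eta/\sqrt2$ makes it smooth and $(\sqrt2/\eta)$-Lipschitz, and one perturbed evaluation is an oracle for the result. The theorems then apply with the remaining radius $\eta/\sqrt2$ and $\kappa=\max\{1,4/(a^2\eta^4)\}$.

### 4.3 Lower bounds

**Theorem 4.6.** *Let $a=\eta=1$ and $\beta\ge2$. Consider algorithms that make a bounded number of exact evaluations and sample within total variation distance $1/4$. The following worst-case bounds hold for $C^\infty$ losses with $L,B\le C$.*

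*(a) For $\kappa\ge C$ and some $d=\Theta(\kappa)$, sampling $\pi_\beta$ in the weight-decay case needs $e^{\Omega(\kappa)}$ evaluations.*

*(b) For $\kappa\ge C$ and $C\le d\le\kappa\beta/C$, sampling the density proportional to $e^{-\beta u}$, or to $e^{-\beta v}$, in the weight-decay case needs $e^{\Omega(d)}$ evaluations.*

*(c) If Assumption 4.3 is replaced by $\langle\nabla u(\theta),\theta\rangle\ge\|\theta\|^2$, then sampling $\pi_\beta$ needs $e^{\Omega(d)}$ evaluations for every $d\ge C$.*

*The same bounds hold for minimizing the respective potential within $1/2$ with probability at least $1/4$.*

Part (b) shows that passing from $u_\eta$ to its Taylor surrogate $v$ loses the computational benefit of smoothing. Part (c) explains why we strengthen the one-point dissipativity assumption of Anonymous (2026).

### 4.4 Connection with β annealing

Anonymous (2026) runs ZOLD with geometric annealing and leaves its analysis open. A geometric schedule arises in our weight-decay algorithm, with a different coupling between radius and temperature. The following calculation is not used in the proofs.

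For $u=u_0+\|x\|^2$ and $\alpha\ge2$, the denoiser has a closed form (Proposition C.3). Put $y=c/\alpha$ and $\tau=\frac12\log\frac{\alpha}{\alpha+2\beta}$. With exact gradients and in continuous time, the proposal $\mathrm dc=\widehat m\,\mathrm d\alpha+\mathrm dW$ becomes

$$\mathrm dy=-\nabla u_{\eta_\tau}(y)\,\mathrm d\tau+\sqrt{2/\beta_\tau}\,\mathrm d\widetilde W_\tau,\qquad \beta_\tau=2\beta e^{2\tau},\qquad \eta_\tau^2+\frac1{\beta_\tau}=1+\frac1{2\beta}.$$

Thus the radius *grows* as the system cools, so that smoothing replaces the lost thermal noise. Our guarantees concern many reweighted runs of this process, not a single run.

## 5 Conclusion

For smooth losses that are strongly convex at infinity, Gaussian smoothing at a fixed radius makes low-temperature sampling and global minimization polynomial. Both tasks remain exponentially hard for the original loss and for its Hessian-trace surrogate.

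**Limitations and Future Directions.** The bounds are polynomial when $\kappa$ is bounded. They give no improvement under the shrinking radii of Anonymous (2026) and Bruno & Lim (2026). The polynomial degrees are large, and we make no claim about practical LLM fine-tuning. The lower bound is $e^{\Omega(\kappa)}$, so it remains open whether the terms $\kappa^4$ and $\kappa\log\bar\beta$ in the exponent can be reduced.

## Appendix Roadmap

- Section A discusses earlier work and the sources of our tools.
- Section B derives consequences of the assumptions.
- Section C analyzes the denoiser.
- Section D proves Theorems 4.4 and 4.5.
- Section E proves Theorem 4.6.

## A Literature Review

**Non-convex Langevin methods.** General bounds under dissipativity or convexity at infinity contain exponential factors in temperature or dimension (Eberle, 2016; Raginsky et al., 2017; Ma et al., 2019; Naldi et al., 2026). Vence-Nogueira (2026) proves that $\Lambda$-Lipschitz tilts of a standard Gaussian have dimension-free query complexity $\Theta(\Lambda e^{\Lambda^2/8})$. Setting $\Lambda^2=\kappa\bar\beta/2$ gives the entry in Table 1.

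Polynomial bounds are known for certain mixtures (Ge et al., 2018) and approximately low-rank Ising models (Koehler et al., 2022). Han et al. (2025) obtain polynomial dependence on $\beta$ under non-degeneracy conditions, with constants that depend on the potential.

**Smoothing and flatness.** Zhang et al. (2025) prove convergence to flat minima for convex losses. Hazan et al. (2016) and Yi et al. (2026) study global convergence through the landscapes of a sequence of smoothed objectives. Related structural results include the dimension reduction of De et al. (2021), which uses gradients of Gaussian-smoothed functions, and the decomposition of low-complexity Gibbs measures by Eldan (2018).

**Tools.** The proofs use the following known ideas.

- Denoising error controls relative entropy on paths (Chen et al., 2023).
- Path weights correct a proposal (Neal, 2001; Zhang & Chen, 2022), and relative entropy controls the sample size (Chatterjee & Diaconis, 2018).
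- Rough counting yields accurate sampling (Sinclair & Jerrum, 1989). We use a branching version in the spirit of Aldous & Vazirani (1994).
- Feedback in a few directions can synchronize two trajectories (Azouani et al., 2014).
- A Gaussian observation splits into two independent ones (Leiner et al., 2025).
- The entropy inequality gives uniform bounds over Gaussian shifts (Audibert & Catoni, 2011).
- Hidden regions give query lower bounds (Ge et al., 2018; Ma et al., 2019; Vence-Nogueira, 2026).

The main new step is the drift (4), together with the estimates in Lemmas B.1 and C.1.

## B Consequences of the Assumptions

In normalized units, $\beta\ge2$, $1\le L\le B$, $\mathbb E[U(x,X)^2]^{1/2}\le B(1+\|x\|^2)$, and

$$\langle\nabla u(z)-\nabla u(x),z-x\rangle\ge\|z-x\|^2-\kappa.\tag{6}$$

Averaging translates shows that $F$ is $L$-smooth and satisfies (6). Each $V_{\alpha,c}$ is $(L+\alpha)$-smooth and satisfies (6).

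**Closure under tilting.** We have $V_{\alpha,c}=P_1u'$, where

$$u'(x)=u(x)+\beta^{-1}\Big(\frac\alpha2(\|x\|^2-d)-\langle c,x\rangle\Big).\tag{7}$$

The loss $u'$ satisfies the normalized assumptions with the same $\kappa$, and with $L$ and $B$ increased by a polynomial in $d,\alpha,\|c\|$.

In the weight-decay case, we work with the larger class $u=u_0+q$. Here $u_0$ is $\sqrt\kappa$-Lipschitz and $q$ is a known quadratic with $\nabla q(x)=\omega x-\ell$ and $\omega\ge2$. This class is also closed under (7).

**Cost convention.** A *polynomial* is a polynomial of absolute degree in $d,B,\kappa,\beta$, the norms of the inputs and the inverse tolerances. A procedure is *efficient* if, for every $\gamma\in(0,1)$, its cost is polynomial in these quantities and $1/\gamma$ with probability at least $1-\gamma$. By a union bound, polynomially many efficient calls on inputs of polynomial norm form an efficient procedure. Our calls are nested to bounded depth. We obtain a deterministic cost at the end by aborting when the budget is exceeded.

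For $s\in[1/2,1]$, put $U_s=U(x+\sqrt sZ,X)$. Then

$$P_su(x)=\mathbb E[U_s],\qquad \nabla P_su(x)=s^{-1/2}\mathbb E[U_sZ],\qquad \nabla^2P_su(x)=s^{-1}\mathbb E[U_s(ZZ^\top-I)].$$

These integrands have polynomial second moments. Sample means therefore estimate all three quantities efficiently to any mean square error.

**Lemma B.1 (Curvature deficit).** *For every $x$, $\operatorname{tr}N(x)\le\kappa/2$ and $\nabla^2F(x)\succeq I-P_{1/2}N(x)$.*

*Proof.* Let $\Pi$ be an orthogonal projection and let $s=1/2$. Gaussian integration by parts gives

$$\operatorname{tr}\big(\Pi\nabla^2P_su(x)\big)=s^{-1/2}\,\mathbb E\langle\nabla u(x+\sqrt sZ),\Pi Z\rangle .$$

The reflection $Z-2\Pi Z$ has the law of $Z$. Put $z=x+\sqrt sZ$ and $z'=z-2\sqrt s\,\Pi Z$. Averaging the identity over this reflection and using (6), we get

$$\operatorname{tr}\big(\Pi\nabla^2P_su(x)\big)=\frac1{4s}\mathbb E\langle\nabla u(z)-\nabla u(z'),z-z'\rangle\ge\operatorname{tr}\Pi-\frac\kappa{4s}.$$

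Choosing $\Pi$ to project onto the range of $N(x)$ proves the first claim. For the second, apply $P_{1/2}$ to $\nabla^2P_{1/2}u\succeq I-N$. ∎

The map $S\mapsto S_+$ is $1$-Lipschitz in Frobenius norm, so $N$ can be estimated efficiently. The matrix $\widehat M(z)$ is an average of the bounded field $N$ over a distribution that we can sample. Hence $\widehat M(z)$ and $g(z)$ can also be estimated efficiently to any mean square error.

**Lemma B.2 (Moments and endpoint).** *Put $R_0=B(d+2)+\sqrt{\kappa+d}$.*

*(i) We have $\big(\int\|x\|^2\,\mathrm d\pi_{\alpha,c}\big)^{1/2}\le R_0+\|c\|$. Every minimizer of $F$ has norm at most $R_0$.*

*(ii) Let $\epsilon\le1/10$ and $R=4R_0/\sqrt\epsilon$. There is a polynomial $A\ge1$ such that $\Pr(\sup_{\alpha\le A}\|c_\alpha\|>AR)\le\epsilon$ and, whenever $\|c\|\le AR$,*

$$\Big|\log\frac{\mathcal Z(A,c)}{\widetilde{\mathcal Z}(c)}\Big|\le\epsilon,\qquad \widetilde{\mathcal Z}(c):=\Big(\frac{2\pi}A\Big)^{d/2}\exp\Big(\frac{\|c\|^2}{2A}-\beta F(c/A)\Big).$$

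*Proof.* (i) Bessel's inequality gives $\|\nabla F(0)\|\le\mathbb E[u(Z)^2]^{1/2}\le B(d+2)$. Write $V=V_{\alpha,c}$, and let $\mu^2$ be the second moment of $\pi_{\alpha,c}$. Integration by parts and (6) give

$$d/\beta=\int\langle\nabla V(x),x\rangle\,\mathrm d\pi_{\alpha,c}\ge\mu^2-\kappa-\|\nabla V(0)\|\mu .$$

Thus $\mu\le\|\nabla V(0)\|+\sqrt{\kappa+d}\le R_0+\|c\|$. At a minimizer of $F$, the same calculation applies with left side zero.

(ii) For $A\ge1$, Doob's inequality gives $\mathbb E\sup_{\alpha\le A}\|c_\alpha\|^2\le2A^2R_0^2+8Ad\le10A^2R_0^2$. Markov's inequality gives the probability bound.

Put $x=c/A$. Completing the square gives

$$\mathcal Z(A,c)/\widetilde{\mathcal Z}(c)=\mathbb E\exp\big(-\beta[F(x+Z/\sqrt A)-F(x)]\big).$$

Let $A\ge2\beta L$. By smoothness and Jensen's inequality, the logarithm is at least $-\beta Ld/(2A)$. By smoothness and a Gaussian integral, it is at most $(\beta Ld+\beta^2\|\nabla F(x)\|^2)/A$. Since $\|\nabla F(x)\|\le R_0+LR$, a polynomial $A$ suffices. ∎

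We use the standard Gaussian Poincaré, concentration and logarithmic Sobolev inequalities. We also use the entropy inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\phi$ (Boucheron et al., 2013).

**Lemma B.3.** *(i) Let $f$ take values in a Euclidean space and satisfy $\|f\|\le\Lambda$. For $0<\sigma^2\le s/2$, the vector $D=P_{s-\sigma^2}f(x+\sigma Z)-P_sf(x)$ satisfies*

$$\mathbb E\|D\|^2\le\frac{2\sigma^2\Lambda^2}s,\qquad \mathbb E\exp\Big(\frac{s\|D\|^2}{C\sigma^2\Lambda^2}\Big)\le2 .$$

*(ii) For measurable $\phi\ge0$, we have $P_s\phi(x+\Delta)\le\|\Delta\|^2/(2s)+\log P_s(e^\phi)(x)$.*

*Proof.* Since $\partial_iP_rf(x)=r^{-1/2}\mathbb E[f(x+\sqrt rZ)Z_i]$, Bessel's inequality gives $\sum_i\|\partial_iP_rf\|^2\le\Lambda^2/r$. Hence the Jacobian of $D$ in $Z$ has squared Frobenius norm at most $2\sigma^2\Lambda^2/s$. Also $\mathbb ED=0$. The Poincaré inequality and concentration of $\|D\|$ give (i). Part (ii) is the entropy inequality for two Gaussians with covariance $sI$. ∎

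## C Analysis of the Denoiser

The next inequality holds simultaneously for every $z$. This is needed because the iterates in (5) depend on the guides.

**Lemma C.1 (Guided monotonicity).** *There is $t_0=1/(C\kappa^3)$ with the following property. For $t\le t_0$, there is a function $\mathcal E(x)=\mathcal E(x;y_+,y_-)$ such that the field (4), with any $V=V_{\alpha,c}$ and any guides, satisfies*

$$\langle g(z)-\nabla V(x),z-x\rangle\ge\tfrac12\|z-x\|^2-\mathcal E(x)\qquad\text{for all }x,z.\tag{8}$$

*Moreover, $0\le\mathcal E(x)\le\kappa(1+\|y_--x\|^2)$. If $x$ is fixed and $y_\pm=x+\sqrt{2t}\,\zeta_\pm$ with independent standard Gaussians $\zeta_\pm$, then $\mathbb E\,\mathcal E(x)\le C\kappa t$.*

*Proof.* Fix $x$. Write $\zeta_\pm=(y_\pm-x)/\sqrt{2t}$, $\Delta=z-x$ and $\widehat M=\widehat M(z)$. Put

$$M=\int_0^1P_{1/2}N(x+\tau\Delta)\,\mathrm d\tau .$$

By (6) and Lemma B.1,

$$\langle\nabla V(z)-\nabla V(x),\Delta\rangle\ge\|\Delta\|^2-\min\{\kappa,\Delta^\top M\Delta\}.$$

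Since $\widehat M\succeq0$ and $z-y_-=\Delta-\sqrt{2t}\,\zeta_-$,

$$2\langle\widehat M(z-y_-),\Delta\rangle\ge\Delta^\top\widehat M\Delta-2t\,\zeta_-^\top\widehat M\zeta_- .$$

Adding these inequalities gives

$$\langle g(z)-\nabla V(x),\Delta\rangle\ge\|\Delta\|^2-\min\{\kappa,\|\widehat M-M\|\|\Delta\|^2\}-2t\,\zeta_-^\top\widehat M\zeta_- .\tag{9}$$

As $\|\widehat M\|\le\kappa$, inequality (8) holds with $\kappa(1+\|y_--x\|^2)$ in place of $\mathcal E$.

*Uniform control of the errors.* Put $\sigma_\tau=\sqrt{2t}(1-\tau)$ and $\widehat N_\tau(w)=P_{1/4-\sigma_\tau^2}N(w+\sigma_\tau\zeta_+)$. By the semigroup property,

$$\widehat M=\int_0^1P_{1/4}\widehat N_\tau(x+\tau\Delta)\,\mathrm d\tau .$$

For a large absolute constant $C_1\ge1$, define

$$\phi_\tau(w)=\frac{\|\widehat N_\tau(w)-P_{1/4}N(w)\|_F^2}{C_1t\kappa^2}+\frac{\zeta_-^\top\widehat N_\tau(w)\zeta_-}{C_1\kappa},\qquad S=\int_0^1\log P_{1/4}(e^{\phi_\tau})(x)\,\mathrm d\tau .$$

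The quantity $S\ge0$ does not depend on $z$. Lemma B.3(ii) gives

$$\int_0^1P_{1/4}\phi_\tau(x+\tau\Delta)\,\mathrm d\tau\le\|\Delta\|^2+S .$$

By Jensen's inequality, for every $\Delta$,

$$\|\widehat M-M\|^2\le C_1t\kappa^2(\|\Delta\|^2+S),\qquad \zeta_-^\top\widehat M\zeta_-\le C_1\kappa(\|\Delta\|^2+S).\tag{10}$$

Set $t_0=1/(128C_1\kappa^3)$ and $s_t=1/(32C_1t\kappa^2)$. If $\|\Delta\|^2\ge4\kappa$, the minimum in (9) is at most $\|\Delta\|^2/4$. If $\|\Delta\|^2<4\kappa$ and $S\le s_t$, then (10) gives $\|\widehat M-M\|\le1/4$, so the same bound holds. In the remaining case, the minimum is at most $\kappa$. Since $2C_1t\kappa\le1/4$, inequality (8) holds with

$$\mathcal E'=\kappa\,\mathbf 1\{S>s_t\}+2C_1t\kappa S .$$

Let $\mathcal E$ be the smaller of $\mathcal E'$ and $\kappa(1+\|y_--x\|^2)$.

*Expectation.* Now let $\zeta_\pm$ be independent standard Gaussians. Lemma B.3(i), with $s=1/4$, $\Lambda=\kappa$ and $\sigma_\tau^2\le2t\le1/8$, controls the first term of $\phi_\tau(w)$.

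Given $\zeta_+$, the matrix $\widehat N_\tau(w)$ is positive semidefinite with trace at most $\kappa$. Diagonalizing it and using convexity gives

$$\mathbb E\exp\big(\zeta_-^\top\widehat N_\tau(w)\zeta_-/(4\kappa)\big)\le\sqrt2 .$$

By Cauchy–Schwarz, $\mathbb Ee^{\phi_\tau(w)}\le2$ for all $w,\tau$ once $C_1$ is large. Jensen's inequality and Fubini's theorem give $\mathbb Ee^S\le2$. Therefore

$$\mathbb E\,\mathcal E'\le2\kappa e^{-s_t}+2C_1\kappa t .$$

Finally, $\kappa\le t^{-1/3}$ implies $s_t\ge t^{-1/3}/(32C_1)$, so $e^{-s_t}\le6s_t^{-3}\le Ct$. ∎

The unguided field $g=\nabla V$ also satisfies (8). We may take $\mathcal E=\kappa$ by (6). When $\alpha\ge\beta\kappa$, we may take $\mathcal E=0$ by Lemma B.1.

**Lemma C.2 (Tracking).** *Fix $(\alpha,c)$ and one of these three choices of $(g,\mathcal E)$, with the guides fixed. Put $\bar{\mathcal E}=\int\mathcal E\,\mathrm d\pi_{\alpha,c}$. For $\delta\in(0,1)$, an efficient procedure returns $\widehat m$ with*

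$$\mathbb E\|\widehat m-m(\alpha,c)\|^2\le8\bar{\mathcal E}+\delta .$$

*Similarly, let $V=F$ and let $x^\star$ minimize $F$. The procedure without injected noise returns $\widehat m$ with $\mathbb E\|\widehat m-x^\star\|^2\le8\mathcal E(x^\star)+\delta$, at a cost that does not involve $\beta$.*

*Proof.* Run (5) with fresh estimates $\widehat g$ of conditional mean square error at most $h$. For the analysis, let $\Theta_\tau$ be the stationary solution of

$$\mathrm d\Theta_\tau=-\nabla V(\Theta_\tau)\,\mathrm d\tau+\sqrt{2/\beta}\,\mathrm dW_\tau ,$$

driven by the same Gaussian increments as (5). Put $\Delta_k=Y_k-\Theta_{kh}$ and $D_k=\mathbb E\|\Delta_k\|^2$. Then

$$\Delta_{k+1}=\Delta_k-h\big(g(Y_k)-\nabla V(\Theta_{kh})\big)+hr_k,$$

where

$$r_k=g(Y_k)-\widehat g(Y_k)+\frac1h\int_{kh}^{(k+1)h}\big(\nabla V(\Theta_\tau)-\nabla V(\Theta_{kh})\big)\,\mathrm d\tau .$$

Below, $p$ denotes polynomials that involve neither $h$ nor $\beta$. Smoothness, stationarity and Lemma B.2(i) give $\mathbb E\|r_k\|^2\le ph$ and $D_0\le p$. Also $\|g(z)\|\le p(1+\|z\|)$. Expanding the square and applying (8) yields

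$$D_{k+1}\le(1-h)D_k+2h\bar{\mathcal E}+ph^{3/2}(1+D_k).$$

Choose $h$ so that $p\sqrt h\le\delta/16$. Then

$$D_k\le e^{-kh/2}D_0+4\bar{\mathcal E}+\delta/8 .$$

After polynomially many steps, $D_k\le4\bar{\mathcal E}+\delta/4$. Let $\widehat m$ average $n$ independent copies of this iterate. Comparing it with the average of the coupled stationary samples gives

$$\mathbb E\|\widehat m-m(\alpha,c)\|^2\le2D_k+2(R_0+\|c\|)^2/n .$$

A polynomial $n$ proves the error bound.

The pointwise bound on $\mathcal E$ makes $\bar{\mathcal E}$ polynomial for every input. Hence every $\mathbb E\|Y_k\|^2$ is polynomial. Markov's inequality and a union bound show that the procedure is efficient.

For the last assertion, omit the noise and take $\Theta_\tau\equiv x^\star$. ∎

**Proposition C.3 (Denoising).** *For $\delta\in(0,1)$, there is an efficient randomized procedure $\widehat m(\alpha,c)$ such that, for the process (2) and every $\alpha\ge0$,*

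$$\mathbb E\|\widehat m(\alpha,c_\alpha)-m(\alpha,c_\alpha)\|^2\le e(\alpha)+\delta .$$

*Here $e$ is non-increasing, $e(0)\le C\kappa$, and $\int_0^\infty e\le K$. In general, $K=C\kappa^4+C\kappa\log\beta$. In the weight-decay class, $K=C\kappa\log\beta$.*

*Proof.* For $\alpha<1/t_0$, use the unguided field and take $e(\alpha)=C\kappa$. For $\alpha\ge\max\{1/t_0,\beta\kappa\}$, use the unguided field and take $e(\alpha)=0$.

For the remaining $\alpha$, use the guided field with $t=1/\alpha$. Write $c_\alpha/\alpha=\Theta+\sqrt tZ$. Then $y_\pm=\Theta+\sqrt{2t}\,\zeta_\pm$, where $\zeta_\pm=(Z\pm\xi)/\sqrt2$ are independent standard Gaussians, independent of $\Theta$. Given $(c_\alpha,\xi)$, the law of $\Theta$ is $\pi_{\alpha,c_\alpha}$. Lemma C.1 therefore gives

$$\mathbb E\,\bar{\mathcal E}=\mathbb E\,\mathcal E(\Theta;y_+,y_-)\le C\kappa/\alpha .$$

By Lemma C.2, we may take $e(\alpha)=C\kappa/\alpha$. Integrating over the three ranges proves the general bound.

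In the weight-decay class, the identity $\int\nabla V_{\alpha,c}\,\mathrm d\pi_{\alpha,c}=0$ gives

$$m(\alpha,c)=\frac{c+\beta\ell-\beta\int\nabla P_1u_0\,\mathrm d\pi_{\alpha,c}}{\omega\beta+\alpha}.$$

For $\alpha<2$, replace the integral by zero. For $\alpha\ge2$, replace it by an estimate of $\nabla P_{1-1/\alpha}u_0(c/\alpha)$. Apply conditional Jensen's inequality and Lemma B.3(i) with $f=\nabla u_0$, $s=1$ and $\sigma^2=1/\alpha$. This gives

$$e(\alpha)=2\kappa\min\{1,2/\alpha\}\,\frac{\beta^2}{(\beta+\alpha)^2},$$

whose integral is at most $C\kappa\log\beta$. ∎

## D Non-Asymptotic Analysis

### D.1 Estimating the normalizing constant

**Proposition D.1.** *With probability at least $1-\gamma$, one can estimate $\mathcal Z(\alpha,c)$ within a factor of $10$. The cost is $e^{CK}$ times a polynomial, which may depend on $\alpha$, $\|c\|$ and $1/\gamma$.*

*Proof.* By (7), it suffices to estimate $\mathcal Z=\mathcal Z(0,0)$. Take $A,R$ from Lemma B.2(ii) with $\epsilon=1/20$, and let $h=A/n$.

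We compare three laws for a sequence $(c^k)_{k\le n}$ with $c^0=0$. Under each law, $\widehat m_k$ is the output of the denoiser at $(kh,c^k)$, computed with fresh randomness. These outputs are recorded as part of the path.

- Under $\mathbb W$, the increments are independent $\mathcal N(0,hI)$ vectors.
- Under $\mathbb Q$, the next increment has conditional law $\mathcal N(h\widehat m_k,hI)$.
- Under $\mathbb P$, we have $c^k=c_{kh}$ from (2).

Their densities are

$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb W}=\frac{\mathcal Z(A,c^n)}{\mathcal Z},\qquad \log\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb W}=\sum_{k<n}\Big(\langle\widehat m_k,c^{k+1}-c^k\rangle-\frac h2\|\widehat m_k\|^2\Big).$$

Write $m_k=m(kh,c^k)$. Under $\mathbb P$, the next increment has conditional mean $hm_k$. Its density relative to $\mathcal N(0,hI)$ is $\mathcal Z((k+1)h,c^{k+1})/\mathcal Z(kh,c^k)$, whose logarithmic gradient is $m_{k+1}$. The Gaussian logarithmic Sobolev inequality gives

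$$\mathrm{KL}(\mathbb P\|\mathbb W)\le\frac h2\sum_{k<n}\mathbb E_{\mathbb P}\|m_{k+1}\|^2 .$$

Subtracting $\mathbb E_{\mathbb P}\log(\mathrm d\mathbb Q/\mathrm d\mathbb W)$ and telescoping, we obtain

$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)&\le\frac h2\sum_{k<n}\mathbb E_{\mathbb P}\big[\|m_{k+1}\|^2-\|m_k\|^2+\|\widehat m_k-m_k\|^2\big]\\&\le\frac12\big(hR_0^2+he(0)+K+A\delta\big).\end{aligned}$$

This is at most $K+1$ for inverse polynomial $h$ and $\delta$.

Let $\rho=\mathrm d\mathbb P/\mathrm d\mathbb Q$ and $\Lambda=e^{10(K+2)}$. The negative part of $\log\rho$ has $\mathbb P$-mean at most $1$, so $\mathbb P(\rho>\Lambda)\le1/10$. The event $E=\{\max_k\|c^k\|\le AR\}$ has $\mathbb P$-probability at least $0.95$. Thus, under $\mathbb Q$, the variable $\rho\,\mathbf 1_E\mathbf 1\{\rho\le\Lambda\}$ has mean at least $0.8$ and variance at most $\Lambda$.

Average $\rho\,\mathbf 1_E$ over $\lceil1000\Lambda\rceil$ independent runs of $\mathbb Q$. By Chebyshev's inequality, the average is at least $0.6$ with probability at least $0.975$. By Markov's inequality, it is at most $8$ with probability at least $7/8$.

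The algorithm stops a run and gives it weight zero as soon as $E$ fails. Otherwise it computes $\widetilde{\mathcal Z}(c^n)\,\mathrm d\mathbb W/\mathrm d\mathbb Q$, using an estimate of $\beta F(c^n/A)$. Make all these estimates accurate to $1/20$ with joint probability at least $0.99$. Each computed weight is then within a factor $e^{0.1}$ of $\mathcal Z\rho\,\mathbf 1_E$.

The average weight lies in $[\mathcal Z/10,10\mathcal Z]$ with probability at least $0.8$. Take the median of $O(\log(2/\gamma))$ repetitions. ∎

### D.2 Proof of Theorem 4.4

It suffices to achieve error $C\epsilon$ for $\epsilon$ below a small absolute constant. Take $A,R$ from Lemma B.2(ii), let $h=A/n$, and let $\mathbb P,\mathbb W$ be the path laws above. Under $\mathbb W$, the sequence $z_k=\mathcal Z(kh,c^k)$ is a martingale.

*Good paths.* Put $r=1/(R_0+AR)$. Call a path *good* if all its points have norm at most $AR$ and all its increments have norm at most $r$.

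Under $\mathbb P$, an increment equals $h\Theta+\sqrt h\,\xi_k$. Choose an inverse polynomial $h$ with $hR\le r/2$ and $48Ahd^2/r^4\le\epsilon$. Lemma B.2 and the bound $\mathbb E\|\xi_k\|^4\le3d^2$ then give $\mathbb P(\text{good})\ge1-3\epsilon$.

The function $\mathcal Z$ decreases in $\alpha$, and $\|\nabla_c\log\mathcal Z\|\le R_0+AR$ on the ball of radius $AR$. Hence $z_{k+1}/z_k\le3$ along a good path.

*The branching walk.* For $k<n$, use Proposition D.1 to obtain $\widehat z_k\in[z_k/10,10z_k]$. At the last step, estimate $F$ to obtain $\widehat z_n$ within a factor $e^\epsilon$ of $\widetilde{\mathcal Z}(c^n)$.

We first analyze an idealized algorithm in which every failed estimate is replaced by the quantity it estimates. We compute $\widehat z_0$ once and condition on it.

Start with one particle at $(0,\widehat z_0)$. Each particle $(c^k,\widehat z_k)$ independently draws $c^{k+1}\sim\mathcal N(c^k,hI)$. It dies if this step violates goodness. Otherwise it computes a fresh estimate $\widehat z_{k+1}$. It is then replaced by a Poisson number of copies of $(c^{k+1},\widehat z_{k+1})$, with mean $\widehat z_{k+1}/\widehat z_k\le300$.

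Let $\mathcal N_k$ be the size of generation $k$, and call the particles of generation $n$ *leaves*. The offspring means telescope, so for $f\ge0$,

$$\mathbb E\sum_{\text{leaves}}f(c^n/A)=\widehat z_0^{-1}\,\mathbb E_{\mathbb W}\big[\widehat z_n\,\mathbf 1_{\text{good}}\,f(c^n/A)\big],\tag{11}$$

where the right side also averages over the estimate. In particular,

$$\mathbb E\mathcal N_n\ge e^{-2\epsilon}(1-3\epsilon)/10\ge1/20 .$$

The same telescoping and the martingale property give $\mathbb E\mathcal N_k\le100$. They also show that any particle has at most $100$ expected descendant leaves.

Consider the martingale formed by the conditional expectations of $\mathcal N_n$ given successive generations. Its increment at step $k$ is a sum of $\mathcal N_k$ conditionally independent centered terms. Each has second moment at most $100^2(300+300^2)$. Summing over $k$ gives

$$\mathbb E\mathcal N_n^2\le Cn.\tag{12}$$

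*The output.* Put $\mathcal N_*=n/\epsilon$. Reject the tree if $\mathcal N_n>\mathcal N_*$. Otherwise accept it with probability $\mathcal N_n/\mathcal N_*$, and return $c^n/A$ for a uniformly chosen leaf. Repeat with independent trees until one is accepted.

The output law is proportional to the measure in (11), after removing trees with $\mathcal N_n>\mathcal N_*$. By (12), the removed mass is at most $C\epsilon$.

Define $\widetilde{\mathbb P}$ by $\mathrm d\widetilde{\mathbb P}/\mathrm d\mathbb W=\widetilde{\mathcal Z}(c^n)/z_0$. Under $\mathbb W$, we have $c^n/A\sim\mathcal N(0,I/A)$. The formula for $\widetilde{\mathcal Z}$ therefore shows that $\widetilde{\mathbb P}$ is a probability measure under which $c^n/A$ has law exactly $\pi_\beta$. Also $\widetilde{\mathbb P}(\text{good})\ge e^{-\epsilon}(1-3\epsilon)$.

Up to the constant $z_0/\widehat z_0$ and a pointwise factor in $[e^{-\epsilon},e^\epsilon]$, the measure in (11) is the image of $\widetilde{\mathbb P}$ restricted to good paths. Hence the output is within total variation distance $C\epsilon$ of $\pi_\beta$.

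*The cost.* A tree has $O(n)$ particles in expectation and is accepted with probability $\Omega(\epsilon/n)$. Except with probability $\epsilon$, the idealized algorithm therefore makes polynomially many estimator calls, all on inputs of polynomial norm.

Choose an inverse polynomial failure probability for each call. The real and idealized algorithms then agree except with probability $2\epsilon$. Aborting at a budget of $e^{CK}$ times a polynomial adds at most $C\epsilon$ to the error. Substituting $K$ from Proposition C.3 and undoing the normalization proves the theorem. ∎

### D.3 Proof of Theorem 4.5

Fix a minimizer $x^\star$ of $F$. Given $y$ and $t\le t_0$, form the guides $y\pm\sqrt t\,\xi$. Apply the noiseless procedure of Lemma C.2 with $V=F$ and tolerance $t$, and project the result onto the ball of radius $R_0$. Call this randomized map $T_t(y)$. Lemmas C.1 and C.2 give

$$\mathbb E\|T_t(x^\star+\sqrt tZ)-x^\star\|^2\le C\kappa t.\tag{13}$$

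The unguided procedure, followed by the same projection, gives $x_0$ with $\mathbb E\|x_0-x^\star\|^2\le C\kappa$.

In the weight-decay case, $x^\star=-\frac12\nabla P_1u_0(x^\star)$. There we take $x_0=0$ and $t_0=1/2$, and let $T_t(y)$ be a projected estimate of $-\frac12\nabla P_{1-t}u_0(y)$. Both bounds still hold, with (13) following from Lemma B.3(i).

Put $t_j=2^{-j}t_0$. One run of the algorithm is

$$y_j=x_j+\sqrt{t_j}\,\xi_j,\qquad x_{j+1}=T_{t_j}(y_j),\qquad 0\le j<J .$$

Let $\mathbb Q$ be its law. Let $\mathbb P$ be the law obtained by using $y_j=x^\star+\sqrt{t_j}\,\xi_j$ instead. The chain rule and (13) give

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{j<J}\frac{\mathbb E_{\mathbb P}\|x_j-x^\star\|^2}{2t_j}\le K':=C\kappa(t_0^{-1}+J).$$

By (13), some $J=O(\log(2+\kappa t_0/\epsilon))$ makes the event $E=\{\|x_J-x^\star\|^2\le\epsilon\}$ satisfy $\mathbb P(E)\ge1/2$. Data processing gives

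$$K'\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2,$$

so $\mathbb Q(E)\ge e^{-2K'}/4$. On $E$, smoothness gives $F(x_J)\le\min F+L\epsilon/2$.

Make $\lceil20e^{2K'}\rceil$ independent runs. At least one satisfies $E$ with probability at least $0.99$. Estimate $F$ at all endpoints within $L\epsilon/4$, with joint probability at least $0.99$, and return the endpoint with the smallest estimate. Allowing probability $0.01$ for exceeding the budget, the cost is $e^{CK'}$ times a polynomial in $d,B,\kappa,1/\epsilon$. The two values of $t_0$ give the two stated bounds. ∎

## E Proof of Theorem 4.6

For a unit vector $w$, define the cone $\mathcal C_w=\{x\ne0:\langle w,x\rangle\ge\|x\|/10\}$. We construct losses $u^w$ that agree with one fixed function outside $\mathcal C_w$.

If $w$ is uniform on the sphere, any fixed point lies in $\mathcal C_w$ with probability at most $e^{-d/200}$ (Ball, 1997, Lemma 2.2). Couple a run on $u^w$ with a run on the fixed function. They agree until a query enters $\mathcal C_w$. An algorithm with $Q$ queries therefore outputs a point of $\mathcal C_w$ with probability at most $(Q+1)e^{-d/200}$, averaged over $w$.

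In each case, we verify the following for the relevant potential $f$ and some number $f_0$:

$$f\ge f_0+\|x\|^2\ \text{ outside }\mathcal C_w,\qquad f\le f_0-1\ \text{ on a ball in }\mathcal C_w\text{ of radius at least }\sqrt{d/\beta}.\tag{14}$$

Under (14), the integral of $e^{-\beta f}$ outside $\mathcal C_w$ is at most $e^{-\beta f_0}(\pi/\beta)^{d/2}$. Markov's inequality for $\mathcal N(0,I/(2\beta))$ shows that the ball has volume at least $\frac12(\pi/\beta)^{d/2}$. Thus $\mathcal C_w$ has Gibbs mass at least $1/2$. It also contains every $1/2$-minimizer of $f$. Both tasks then require $Q+1\ge e^{d/200}/4$.

For (a) and (b), fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ below $1/16$ and $0$ above $1/4$. Set

$$u^w(x)=\|x\|^2-8r^2\varphi\big(\|x-rw\|^2/r^2\big).$$

The second term is $C_0r$-Lipschitz for an absolute constant $C_0$. Take $r=\sqrt\kappa/C_0\ge1$. The Hessian of $u^w$ is bounded by an absolute constant, and $|u^w(x)|\le33\|x\|^2$. The ball of radius $3r/4$ about $rw$ lies in $\mathcal C_w$.

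**(a)** Take $d=\lfloor r^2/128\rfloor$. Then $\Pr(\|Z\|>r/8)\le1/2$ and $\Pr(\|Z\|\ge r/4)\le1/8$. Within distance $r/8$ of $rw$, we have

$$P_1u^w\le d+(81/64-4)r^2\le d-2r^2 .$$

Outside $\mathcal C_w$, we have $P_1u^w\ge d+\|x\|^2-r^2$. Hence (14) holds with $f_0=d-r^2$.

**(b)** Let $d\le\beta r^2/16$. Within distance $r/4$ of $rw$, we have $u^w\le-6r^2$. Outside $\mathcal C_w$, we have $u^w=\|x\|^2$. On both sets, $v=u^w+d$. Hence (14) holds for $u^w$ with $f_0=0$ and for $v$ with $f_0=d$.

**(c)** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ below $0.8$ and $1$ above $0.9$. Fix a smooth $\chi$ with $0\le\chi'\le1$, $\chi=0$ on $[0,1]$, and $\chi(s)=s-2$ for $s\ge3$. With $H=10^6$, set

$$u^w(x)=(1+H)\|x\|^2-H\,\psi\big(\langle w,x\rangle/\|x\|\big)\,\chi(\|x\|^2).$$

This function is smooth, and its derivatives of orders two to four have operator norms bounded independently of $d$. It satisfies $0\le u^w\le(1+H)\|x\|^2$ and

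$$\langle\nabla u^w(x),x\rangle=2\|x\|^2(1+H-H\psi\chi')\ge2\|x\|^2 .$$

Let $x\notin\mathcal C_w$ and put $D^2=\|x\|^2+d$. By Chebyshev's inequality, with probability at least $1-116/d$, both $\|x+Z\|^2\ge D^2/2$ and $\langle w,x+Z\rangle\le D/5$. On this event, the factor $\psi$ vanishes at $x+Z$. For large $d$, it follows that

$$P_1u^w(x)\ge HD^2/4\ge\|x\|^2+Hd/4 .$$

Now let $x$ be within $\sqrt d$ of $100\sqrt d\,w$. This ball lies in $\mathcal C_w$. If $\|Z\|\le2\sqrt d$, the factor $\psi$ equals $1$ at $x+Z$, so $u^w(x+Z)\le\|x+Z\|^2+2H$. The complementary event contributes $o(d)$ to the expectation. Thus $P_1u^w(x)\le10^5d$ for large $d$, and (14) holds with $f_0=Hd/4$. ∎
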